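\documentclass[12pt]{iopart}
\usepackage{iopams}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\RV{\mathrm{RV}}
\newtheorem{result}{Result}

\begin{document}
\title{Bursty time series from arbitrary decreasing priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A task list in which a randomly chosen position is moved to the front produces bursty time series. Vajna, T\'oth and Kert\'esz derived the decay of its interevent time distribution for three families of priority distributions. We treat every nonincreasing priority distribution. For all list lengths and all times, the survival function lies between $e^{-1/2}$ and $2$ times an explicit piecewise exponential function, and the constant $2$ is optimal. For the infinite list we give a necessary and sufficient condition for the interevent time distribution to be a power law, in the sense of regular variation. A regularly varying function $g$ is asymptotic to the interevent time distribution of such a list if and only if it is summable and $t^2g(t)\to\infty$. In particular, no choice of priorities gives a pure inverse-square law. We also prove the scaling law $\alpha+\beta=2$ pointwise for the infinite list whenever the interevent time distribution is a power law, and we identify the finite-size scaling function of the autocorrelation for priorities proportional to $n^{-\sigma}$, $\sigma>0$.
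\end{abstract}

\maketitle

\section{Introduction}
Human activity is often bursty: short periods with many events alternate with long silences, and the interevent time distribution is close to a power law $t^{-\beta}$. Reported exponents include $\beta\approx1$ for e-mails \cite{BA} and $\beta\approx1.5$ for letters \cite{OB}. The autocorrelation function often decays like a power $t^{-\alpha}$ as well \cite{Karsai}. For a model of such data one would like to know which input produces a given law, and which laws can be produced at all.

Vajna, T\'oth and Kert\'esz \cite{VTK} analysed a model, which they credit to Song and Wang, in which the task at position $n$ of a list is executed with probability $w_n$ and then moved to the front. Using limit theorems and integral approximations, they obtained $\beta=2-1/\sigma$ for priorities decaying like $n^{-\sigma}$ with $\sigma>1$. They obtained $\beta=2$ for exponential priorities, and $\beta=2$ with logarithmic corrections for stretched exponential ones. They concluded that every normalisable priority distribution gives a power law, and that $\alpha+\beta=2$. For finite lists they observed a data collapse of the autocorrelation function numerically.

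The same dynamics is known in computer science as the LRU stack model \cite{CD,BV}, and the relation between interevent times and the number of distinct recent items goes back to Denning and Schwartz \cite{DS}. Deterministic approximations have been studied for the different model in which the probabilities belong to the items rather than to the positions \cite{Jel}. For exponential priorities the birth chain used below is the approximate counter, whose log-periodic fluctuations were found by Flajolet \cite{Fla,Jan}. Passing from interevent times to the autocorrelation function is the strong renewal theorem, which is well understood \cite{GL,Eri,Don,Nag,CaD}. We are not aware of earlier bounds for this model that are uniform over the priorities, or of a converse to the result of \cite{VTK}.

The paper is organised as follows. Section \ref{sec:model} defines the model; as in \cite{VTK}, the priorities are always nonincreasing. In section \ref{sec:ie} we determine the survival function up to absolute constants for all such priorities (Result \ref{r1}). For the infinite list we then characterise the priorities that give a power law and the power laws that occur (Results \ref{r2} and \ref{r3}). This confirms the formulae of \cite{VTK} for priorities decaying like a power or a slow stretched exponential, and corrects those for exponential and faster decay. Section \ref{sec:auto} proves the data collapse and section \ref{sec:scaling} the scaling law. Four technical arguments are given in the appendix.

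\section{The model}\label{sec:model}
The list has $N$ positions, $2\le N\le\infty$, with priorities
\[
w_1\ge w_2\ge\dots>0,\qquad \sum_n w_n=1 .
\]
At each step a position is drawn from $w$, independently of the past. Its task is executed and moved to the front, and the tasks that were ahead of it move back by one. We observe one task, which starts at the front, and let $\tau$ be the time of its next execution. Write
\[
S(t)=\PP(\tau>t),\qquad f(t)=\PP(\tau=t),\qquad Q_n=\sum_{k>n}w_k,\qquad a_n=Q_{n-1}w_n ,
\]
with $w_{N+1}=0$ if $N$ is finite.

We start from the decomposition into geometric variables used in \cite{VTK}. Let $\xi_0,\xi_1,\dots$ be independent, with $\PP(\xi_j=s)=Q_j(1-Q_j)^{s-1}$ for $s\ge1$, and put
\[
T_n=\sum_{j<n}\xi_j,\qquad m_n=\EE T_n=\sum_{j<n}\frac1{Q_j},\qquad D_t=\max\{n:T_n\le t\}.
\]
Thus $D_t$ is a birth chain that starts at $0$ and steps from $j$ to $j+1$ with probability $Q_j$. The observed task waits at position $n$ for a time distributed as $\xi_{n-1}$. Independently of that time, it is then executed with probability $w_n/Q_{n-1}$, and otherwise it moves to $n+1$. So $\tau$ is distributed as $T_K$, where $K$ has law $w$ and is independent of the $\xi_j$. Therefore
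\begin{gather}
S(t)=\sum_n w_n\PP(T_n>t)=\EE\,Q_{D_t}=\sum_n\PP(T_n=t+1),\label{S}\\
f(t+1)=\sum_n w_n\PP(T_n=t+1)=\EE\,a_{D_t+1}.\label{f}
\end{gather}
Since $a_n$ is nonincreasing, so is $f$, and $S$ is convex. Also $W(t):=\EE D_t=\sum_{s<t}S(s)$, which tends to $N$. We will use
\begin{equation}\label{mgf}
\EE(1-\mu)^{-T_n}=\prod_{j<n}(1-\mu/Q_j)^{-1}\qquad(\mu<Q_{n-1}).
\end{equation}

By a \emph{power law} we mean a regularly varying function or sequence: $g\in\RV(\rho)$ if $g(ct)/g(t)\to c^\rho$ for all $c>0$. This allows logarithmic corrections. We use the standard properties in \cite[\S1.5]{BGT}: uniform convergence, Potter's bounds, Karamata's integration theorem, monotone equivalents and asymptotic inverses. We also use Karamata's Tauberian theorem \cite[\S1.7]{BGT}. It says that for $c_t\ge0$, $\rho\ge0$ and $L\in\RV(0)$,
\begin{equation}\label{Kar}
\sum_{s\le t}c_s\sim t^\rho L(t)\iff\sum_t c_t(1-1/x)^t\sim\Gamma(1+\rho)x^\rho L(x)\quad(x\to\infty).
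\end{equation}
If $\rho>0$ and $c_t$ or $c_t/t$ is nonincreasing, both are equivalent to $c_t\sim\rho t^{\rho-1}L(t)$, as one sees by summing over $[(1-\epsilon)t,t]$ and $[t,(1+\epsilon)t]$.

\section{Interevent time distribution}\label{sec:ie}
We compare $S$ with a function that decays at rate $w_n$ while its value is between $Q_{n-1}$ and $Q_n$. Put $t_0=0$ and
\[
t_n=t_{n-1}+\Delta_n,\qquad \Delta_n=\frac{\log(Q_n/Q_{n-1})}{\log(1-w_n)},
\]
with $t_N=\infty$ for a finite list. Let $n(t)$ be the index $n$ with $t_{n-1}\le t<t_n$, and define
\begin{equation}\label{Phi}
\Phi(t)=Q_{n-1}(1-w_n)^{t-t_{n-1}},\qquad n=n(t).
\end{equation}
Then $\Phi$ is continuous and decreasing, and $\Phi(t_n)=Q_n$.

Let $\ell(x)=-\log(1-x)$. Since $\ell(x)/x$ increases, for $n<N$ we have
\begin{equation}\label{Delta}
\frac1{Q_{n-1}}\le\Delta_n=\frac{\ell(w_n/Q_{n-1})}{\ell(w_n)}\le\frac1{Q_n},\qquad\text{so}\qquad m_n\le t_n\le m_{n+1}.
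\end{equation}
Moreover,
\begin{equation}\label{chord}
1-\mu/Q_{n-1}\ge(1-\mu)^{\Delta_n}\qquad(0\le\mu\le w_n),
\end{equation}
because the right side is convex in $\mu$ and the two sides agree at both endpoints.

\subsection{Arbitrary priorities}
Fix an integer $t\ge0$, and write $n=n(t)$ and $\phi=\Phi(t)$, so that $Q_n<\phi\le Q_{n-1}$.

\subsubsection*{Lower bound}
Put $\mu=w_n$ and $r_j=\prod_{k<j}(1-\mu/Q_k)^+$. Given $D_s=j$, the expectation of $r_{D_{s+1}}$ is
\[
r_j\bigl(1-Q_j+(Q_j-\mu)^+\bigr)\ge(1-\mu)r_j .
\]
Hence $\EE r_{D_t}\ge(1-\mu)^t$. The ratio $Q_j/Q_{j-1}=1-w_j/Q_{j-1}$ is at most $(1-\mu/Q_{j-1})^+$ for $j\le n$, and at least this for $j\ge n$. It follows that $Q_j\ge Q_{n-1}r_j/r_{n-1}$ for all $j$. By \eref{S}, $S(t)\ge Q_{n-1}(1-\mu)^t/r_{n-1}$, that is,
\[
\log\frac{\phi}{S(t)}\le\sum_{k=1}^{n-1}\bigl[\Delta_k\ell(\mu)-\ell(\mu/Q_{k-1})\bigr].
\]
Here $\ell(\mu/Q_{k-1})\ge\mu/Q_{k-1}$. Also $\mu\le w_k$, so
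\[
\Delta_k\ell(\mu)\le\frac{\mu}{w_k}\int_{Q_k}^{Q_{k-1}}\frac{dy}y\le\frac\mu2\left(\frac1{Q_k}+\frac1{Q_{k-1}}\right).
\]
The sum telescopes, and we obtain
\begin{equation}\label{lower}
S(t)\ge\phi\,\exp\left(-\frac{w_n}{2Q_{n-1}}\right).
\end{equation}

\subsubsection*{Upper bound}
The main step is the following estimate for $1\le k\le n$:
\begin{equation}\label{key}
\PP(T_k>t)\le\prod_{i=k}^n(1-w_i)^{t-t_{i-1}}\le\prod_{i=k}^n\frac{\phi}{Q_{i-1}} .
\end{equation}
All factors are at most $1$. The second inequality holds because $\Phi$ decays no faster than $(1-w_i)^t$ after time $t_{i-1}$. The first is trivial for $k=1$, since $T_1=1$.

For $k\ge2$ take $\mu=w_k+\dots+w_n\le Q_{k-1}$. We have $\PP(\xi_{k-1}>s)\le(1-\mu)^s$ for every integer $s$. Conditioning on $T_{k-1}$ and using \eref{mgf} gives
\[
\PP(T_k>t)\le(1-\mu)^t\prod_{j=1}^{k-1}(1-\mu/Q_{j-1})^{-1}.
\]
We split each factor as
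\[
1-\frac{\mu}{Q_{j-1}}=\prod_{i=k}^n\left(1-\frac{w_i}{Q_{j-1}-\sum_{v=k}^{i-1}w_v}\right).
\]
Let $l=j+i-k$, so $l<i$. By monotonicity of $w$, the denominator in the $i$th factor is at least $Q_{j-1}-\sum_{v=j}^{l-1}w_v=Q_{l-1}$, and $w_i\le w_l$. By \eref{chord} this factor is at least $(1-w_i)^{\Delta_l}$. For fixed $i$, different $j$ give different $l<i$, so these $\Delta_l$ sum to at most $t_{i-1}$. Together with $1-\mu\le\prod_{i=k}^n(1-w_i)$ this proves \eref{key}.

Now insert \eref{key} in \eref{S}, keeping two factors when $k<n$. Since $w_k/(Q_{k-1}Q_k)=1/Q_k-1/Q_{k-1}$,
\begin{equation}\label{upper}
S(t)\le Q_n+\frac{w_n\phi}{Q_{n-1}}+\frac{\phi^2}{Q_{n-1}}
=2\phi-\frac{(\phi-Q_n)(Q_{n-1}-\phi)}{Q_{n-1}}\le2\phi .
\end{equation}

The constant cannot be lowered. Take $N=3$, $Q_1=\epsilon$, $Q_2=\epsilon^2$ and $t=\lceil t_2\rceil$, and let $\epsilon\to0$. Then $\Phi(t)\sim\epsilon^2$, $\PP(D_t=1)=(1-\epsilon)^{t-1}\sim\epsilon$ and $\PP(D_t=2)\to1$. So $S(t)\sim2\epsilon^2$.

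\subsubsection*{Asymptotic equality}
Let $J$ be the first index $k\ge1$ with $Q_k\le2\Phi(t)$, and put $h(t)=w_J/\Phi(t)$. Since $J\le n$, we have $w_n/Q_{n-1}\le h(t)$ in \eref{lower}. Keeping all the factors in \eref{key} gives $S(t)\le\phi(1+3\sqrt{h(t)})$; see \ref{app:rate}. On the infinite list $h(t)\le2w_J/Q_J$, which tends to $0$ if $Q_{n+1}/Q_n\to1$. In \ref{app:onlyif} we show that this condition is also necessary for $S\sim\Phi$. We have reached our first main result.

\begin{result}\label{r1}
For every $2\le N\le\infty$, every nonincreasing priority distribution and every integer $t\ge0$,
\begin{equation}\label{main}
e^{-1/2}\,\Phi(t)\le\PP(\tau>t)\le2\,\Phi(t),
\end{equation}
and the constant $2$ is optimal. Furthermore,
\begin{equation}\label{rate}
e^{-h(t)/2}\le\frac{\PP(\tau>t)}{\Phi(t)}\le1+3\sqrt{h(t)} .
\end{equation}
For $N=\infty$, $\PP(\tau>t)\sim\Phi(t)$ if and only if $Q_{n+1}/Q_n\to1$.
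\end{result}

For the infinite list we record one more estimate:
\begin{equation}\label{W}
|W(t)-n(t)|\le2 .
\end{equation}
To prove it, interpolate $m$ and $Q$ linearly; both become convex functions. Since $m(D_t)-t$ is a martingale, Jensen's inequality gives $m(W(t))\le t$. It also gives $W(t+1)-W(t)\ge Q(W(t))$. The slope of $m$ to the right of $x+1$ is at least $1/Q(x)$, so $m(W(t)+1)\ge t+1$ by induction. As $m_{n(t)-1}\le t<m_{n(t)+1}$, \eref{W} follows.

\subsection{Priorities that produce a power law}
For the rest of this section $N=\infty$. We turn from $S$ to $f$ itself. Let $g\in\RV(-\beta)$ with $\beta>0$; we may assume that $g$ is positive and continuous on $[1,\infty)$. We ask when $f\sim g$.

We first show that $Z_t=m_{D_t+1}$ is close to $t$ under the condition
\begin{equation}\label{star}
m_nQ_n\to\infty .
\end{equation}
Under \eref{star}, $m_{n+1}/m_n\to1$ and $\mathrm{Var}\,T_n\le m_n/Q_n=o(m_n^2)$. So $T_n/m_n\to1$ in probability. For $y\ge1$, the event $Z_t\le y$ is the event $T_k>t$, where $k$ is the last index with $m_k\le y$. Hence $Z_t/t\to1$ in probability. Markov's inequality and \eref{mgf}, with $\mu=1/(2y)$, also give
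\[
\PP(Z_t\le y)\le\frac{(1-\mu)^t}{1-\mu m_k}\le2e^{-t/(2y)} .
\]
By Potter's bounds, $g(Z_t)/g(t)\le C\max\{1,(t/Z_t)^{\beta+1}\}$. Consequently,
\begin{equation}\label{UI}
\text{if $a_n=O(g(m_n))$, then $a_{D_t+1}/g(t)$, $t\ge1$, is uniformly integrable.}
\end{equation}

\subsubsection*{Sufficiency}
Suppose that $Q_{n+1}/Q_n\to1$ and $a_n\sim g(m_n)$. Then $m_nQ_n=\sum_{k<n}Q_n/Q_k\to\infty$, so $a_{D_t+1}/g(t)\to1$ in probability. By \eref{f} and \eref{UI}, $f\sim g$.

\subsubsection*{Necessity}
Suppose that $f\sim g$. Since $\sum f=1$ and $\sum S=\infty$, we have $1\le\beta\le2$. We claim that
\begin{equation}\label{rigid}
t^2f(t)\to\infty\qquad\text{and}\qquad tS(t)\to\infty .
\end{equation}
For $\beta<2$ this is clear, because $S(t)\ge tf(2t)$. For $\beta=2$ the two statements are equivalent, and they are proved in \ref{app:rigid}. The obstruction there is that the generating function of $S$ is single-valued around $1$, whereas a tail $c/t$ would produce a logarithm.

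By \eref{main} and \eref{rigid}, $t_nQ_n=t_n\Phi(t_n)\to\infty$. Since $m_nQ_n\ge t_nQ_n-1$, condition \eref{star} holds. From \eref{f} and the monotonicity of $a_n$,
\[
a_n\PP(T_n>t)\le f(t+1)\le a_n+\EE[a_{D_t+1};\,T_n>t].
\]
Use the left inequality at $t=\lfloor(1-\epsilon)m_n\rfloor$ and let $\epsilon\to0$. This gives $\limsup a_n/g(m_n)\le1$, so \eref{UI} applies. At $t=\lfloor(1+\epsilon)m_n\rfloor$ the last expectation is then $o(g(t))$, and the right inequality gives $\liminf a_n/g(m_n)\ge1$. Thus $a_n\sim g(m_n)$.

Finally, $t_{n-1}\le m_n$, so $Q_{n-1}\ge S(\lceil m_n\rceil)/2\ge c\,m_ng(m_n)$ for some $c>0$. Hence $w_n=a_n/Q_{n-1}=O(1/m_n)=o(Q_n)$, that is, $Q_{n+1}/Q_n\to1$.

In \ref{app:exist} we construct priorities for every $g$ that is not excluded by summability or by \eref{rigid}. This gives our second main result.

\begin{result}\label{r2}
Let $N=\infty$ and $g\in\RV(-\beta)$, $\beta>0$. For nonincreasing priorities, $\PP(\tau=t)\sim g(t)$ if and only if
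\begin{equation}\label{crit}
Q_{n+1}/Q_n\to1\qquad\text{and}\qquad Q_{n-1}w_n\sim g(m_n).
\end{equation}
Such priorities exist if and only if $\sum_t g(t)<\infty$ and $t^2g(t)\to\infty$. In particular, $\PP(\tau=t)\sim Ct^{-2}$ with $C>0$ never holds.
\end{result}

\subsection{Power-law decaying priorities}
Let $w\in\RV(-\sigma)$ with $\sigma\ge1$. Then $Q\in\RV(1-\sigma)$, $m_n\sim n/(\sigma Q_n)$ lies in $\RV(\sigma)$, and $a\in\RV(1-2\sigma)$. So \eref{crit} holds for some $g\in\RV(1/\sigma-2)$.

Conversely, let $f\in\RV(-\beta)$ with $1\le\beta<2$, and put $\sigma=1/(2-\beta)$. Then $S\in\RV(1-\beta)$ and $W\in\RV(1/\sigma)$. By \eref{W}, $n(t)\in\RV(1/\sigma)$, so $t_n\in\RV(\sigma)$. Results \ref{r1} and \ref{r2} give $m_n\sim t_n$, $Q_n\sim S(\lceil t_n\rceil)$ and $w_n\sim f(\lceil t_n\rceil)/S(\lceil t_n\rceil)$. Hence $w\in\RV(-\sigma)$.

\begin{result}\label{r3}
Let $N=\infty$, let the priorities be nonincreasing, and let $1\le\beta<2$. Then $f\in\RV(-\beta)$ if and only if $w\in\RV(-\sigma)$, where $\beta=2-1/\sigma$.
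\end{result}

For example, if $Q_n\sim cn^{1-\sigma}$ with $\sigma>1$, then $w_n\sim(\sigma-1)cn^{-\sigma}$ by monotonicity, and
\[
f(t)\sim(\sigma-1)\,c^{1/\sigma}(\sigma t)^{1/\sigma-2}.
\]
This is the formula obtained in \cite{VTK} by formal differentiation. The endpoint $\beta=1$ is also covered: $w_n\sim c/(n\log^{1+\kappa}n)$ with $\kappa>0$ gives $f(t)\sim c/(t\log^{1+\kappa}t)$.

\subsection{Exponentially and stretched exponentially decaying priorities}\label{sec:exp}
Let $Q_n=ce^{-\lambda n^\nu}$ for large $n$, with $\lambda,\nu>0$.

\subsubsection*{Slower than exponential decay ($\nu<1$)}
Here $w_n\sim\lambda\nu n^{\nu-1}Q_n$ and $m_n\sim n^{1-\nu}/(\lambda\nu Q_n)$. Result \ref{r2} yields
\[
f(t)\sim\frac{(\log t)^{1/\nu-1}}{\nu\lambda^{1/\nu}\,t^2},
\]
in agreement with \cite{VTK}.

\subsubsection*{Exponential decay ($\nu=1$)}
By \eref{Delta} and \eref{main}, $tS(t)$ stays between two positive constants. It has no limit, since otherwise $f(t)\sim Ct^{-2}$ by convexity of $S$. So the exponent in equation (10) of \cite{VTK} is right, but the asymptotic equality $S(t)\sim1/(\lambda t)$ fails. This is consistent with the fluctuations in \cite{Fla}.

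\subsubsection*{Faster than exponential decay ($\nu>1$)}
Whenever $Q_n/Q_{n-1}\to0$, we have $t_n\sim\log(Q_{n-1}/Q_n)/Q_{n-1}$. So $t\Phi(t)$ tends to $0$ along $t=t_n$ and to $1/e$ along $t=1/Q_n$. By \eref{main},
\[
\liminf_{t\to\infty}tS(t)=0,\qquad\limsup_{t\to\infty}tS(t)\ge e^{-3/2}.
\]
This rules out equation (13) of \cite{VTK}, which would give $tS(t)\to0$. For still faster decay even the slope on a log-log plot need not exist. If $Q_n=e^{-2^n}$ for $n\ge1$, then $-\log S(t)/\log t$ has both $1$ and $2$ as limit points.

\section{Autocorrelation function}\label{sec:auto}
Let $u(t)$ be the probability that the observed task is at the front at time $t$. As in \cite{VTK}, the autocorrelation function is
\[
\cA(t)=\frac{u(t)-1/N}{1-1/N},
\]
which is $u(t)$ for the infinite list. The renewal equation reads
\begin{equation}\label{ren}
\sum_tu(t)z^t\,\sum_tS(t)z^t=\frac1{1-z}.
\end{equation}

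The function $u$ is nonincreasing. Indeed, from position $n$ the task moves into $\{1,\dots,k\}$ with probability $1$, $1-Q_k$ or $w_n$, according as $n<k$, $n=k$ or $n>k$. This probability is nonincreasing in $n$, so the position is a stochastically monotone chain. Started from the smallest state, it increases stochastically in time. For finite $N$ the chain is ergodic and doubly stochastic, so $u(t)\downarrow1/N$.

Now take a finite list with $w_n\propto n^{-\sigma}$, for fixed $\sigma>0$, and let $N\to\infty$. The time scale is
\begin{equation}\label{b}
b=\frac1{w_N}\sim\begin{cases}N/(1-\sigma),&\sigma<1,\\ N\log N,&\sigma=1,\\ \zeta(\sigma)N^\sigma,&\sigma>1.\end{cases}
\end{equation}
Define
\[
q(y)=\int_y^1v^{-\sigma}dv,\qquad\psi(y)=\int_0^y\frac{dv}{q(v)},
\]
and let $x(s)$ be the inverse of $\psi:[0,1)\to[0,\infty)$. If $n/N\to y\in(0,1)$, Riemann sums and \eref{Delta} give $bQ_n/N\to q(y)$ and $t_n/b\to\psi(y)$. So for $t/b\to s>0$ we have $b\Phi(t)/N\to q(x(s))=x'(s)$.

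Along such times $h(t)\to0$. For $\sigma\ge1$, $q(0+)=\infty$, so $J/N$ stays away from $0$ and $h(t)=O(1/N)$. For $\sigma<1$, $\Phi(t)$ stays away from $0$ and $w_1\to0$. By \eref{rate}, therefore, $bS(t)/N\to x'(s)$. Since $\sum_tS(t)=N$ and $\int_0^\infty x'=1$, Scheff\'e's lemma and \eref{ren} give, for $p>0$,
\[
\int_0^\infty e^{-ps}Nu(\lfloor bs\rfloor)\,ds=\frac{N}{p\sum_tS(t)e^{-pt/b}}\longrightarrow\frac1{p\int_0^\infty e^{-ps}x'(s)\,ds}.
\]

By the continuity theorem for Laplace transforms \cite[XIII.1]{Feller}, the concave functions $\int_0^sNu(\lfloor br\rfloor)dr$ converge on $(0,\infty)$. Their derivatives converge wherever the limit is differentiable. Letting $p\to\infty$ shows that the limiting measure has an atom of mass $1/q(0+)=(1-\sigma)^+$ at the origin. We conclude the following.

\begin{result}\label{r4}
Let $w_n\propto n^{-\sigma}$ for $1\le n\le N$, with $\sigma>0$ fixed. As $N\to\infty$,
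\[
N\cA(\lfloor bs\rfloor)\to F_\sigma(s)
\]
at every continuity point $s>0$ of the nonnegative, nonincreasing function $F_\sigma$ determined by
\begin{equation}\label{F}
\int_0^\infty e^{-ps}F_\sigma(s)\,ds=\frac1{p\int_0^1e^{-p\psi(y)}dy}-\frac1p-(1-\sigma)^+ .
\end{equation}
\end{result}

The limit is not trivial. Letting $p\to0$ in \eref{F} gives $\int F_\sigma=\int_0^1(1-y)q(y)^{-1}dy-1/q(0+)$, which is positive because $q(y)/(1-y)$ is strictly decreasing. So in the collapse $\cA\approx N^{-\delta}F(t/N^\gamma)$ of \cite{VTK} the exponents are $\delta=1$ and $\gamma=\max(1,\sigma)$, with an extra logarithm at $\sigma=1$. The fitted values $\gamma=1.07$, $1.15$, $1.17$ and $1.57$ in table 1 of \cite{VTK}, for $\sigma=0.5$, $0.8$, $1$ and $1.5$, are thus not the asymptotic ones.

\section{Proof of the scaling law}\label{sec:scaling}
Let $N=\infty$. For general renewal processes a power-law tail does not imply a pointwise power law for $u$ \cite{GL,CaD}. Here both $f$ and $u$ are monotone, so the Tauberian argument of \cite{VTK} can be completed in both directions. The resulting renewal asymptotics are classical \cite{GL,Eri,Don,Nag}; the link with the priorities comes from section \ref{sec:ie}.

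Let $\hat f$ and $\hat u$ be the generating functions, evaluated at $z=1-1/x$. Then $\hat u=1/(1-\hat f)$ and $\hat u'=\hat u^2\hat f'$. Since $\hat u\to\infty$ and $u$ is nonincreasing, an autocorrelation exponent $\alpha$ must lie in $[0,1]$.

First let $0<\alpha\le1$. If $f\in\RV(\alpha-2)$, then \eref{Kar} gives $\hat f'\sim\Gamma(\alpha)x^2f(\lfloor x\rfloor)$ and $1-\hat f\sim\Gamma(\alpha)S(\lfloor x\rfloor)$. Thus $\hat u'\in\RV(2-\alpha)$ as a function of $x$, and the monotone form of \eref{Kar} yields
\[
u(t)\sim\frac{f(t)}{\Gamma(\alpha)\Gamma(2-\alpha)S(t)^2}.
\]
By Results \ref{r1} and \ref{r2}, $f(t)/S(t)^2\sim w_{n(t)}/Q_{n(t)}$. Conversely, if $u\in\RV(-\alpha)$, then $\hat u'\in\RV(2-\alpha)$ and $\hat u\in\RV(1-\alpha)$. So $\hat f'\in\RV(\alpha)$, and $f\in\RV(\alpha-2)$ by monotonicity.

Now let $\alpha=0$. By \eref{ren} and \eref{Kar}, $u\in\RV(0)$ if and only if $W\in\RV(0)$, and then $u\sim1/W$. By \eref{W} we may replace $W(t)$ by $n(t)$. This case includes every $f\in\RV(-2)$. Combining these facts with Result \ref{r3}, we obtain the following.

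\begin{result}\label{r5}
Let $N=\infty$ and let the priorities be nonincreasing. For $0<\alpha\le1$ the statements $\cA\in\RV(-\alpha)$, $f\in\RV(\alpha-2)$ and $w\in\RV(-1/\alpha)$ are equivalent, and they imply
\[
\cA(t)\sim\frac1{\Gamma(\alpha)\Gamma(2-\alpha)}\,\frac{w_{n(t)}}{Q_{n(t)}} .
\]
Further, $\cA\in\RV(0)$ if and only if $n(t)\in\RV(0)$, and then $\cA(t)\sim1/n(t)$. Whenever $f\in\RV(-\beta)$, we have $\cA\in\RV(-\alpha)$ with $\alpha+\beta=2$.
\end{result}

In the examples of section \ref{sec:exp}, $\log t_n\sim\lambda n^\nu$, so $\cA(t)\sim(\lambda/\log t)^{1/\nu}$ for every $\nu>0$. For $\nu\ge1$ the autocorrelation function is therefore regularly varying although $f$ is not.

\section{Conclusion}
For nonincreasing priorities, the explicit function \eref{Phi} describes the survival function of the interevent time within a factor of two, at all times and for all list lengths. This includes the exponential cutoff of a finite list. We do not claim that the lower constant $e^{-1/2}$ is optimal.

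On the infinite list a power law is not automatic. An exponent $\beta<2$ occurs exactly when the priorities themselves follow a power law. The exponent $\beta=2$ occurs, in the sense of regular variation, only with a diverging slowly varying correction, and every such correction can be realised. The scaling law holds whenever the interevent time distribution is regularly varying.

\appendix
\setcounter{section}{1}
\section*{Appendix}

\subsection{The refined upper bound}\label{app:rate}
Write $n=n(t)$, $\phi=\Phi(t)$, $h=h(t)$ and $\Pi_k=\prod_{i=k}^n\phi/Q_{i-1}$. By \eref{upper} we may assume $h\le1/9$. We have $S(t)=\int_0^1\PP(Q_{D_t}>y)\,dy$, and the integrand equals $\PP(T_k>t)$ for $Q_k\le y<Q_{k-1}$.

Let $\phi\le y\le2\phi$ with $y<1$. The corresponding $k$ satisfies $J\le k\le n$, and
\[
-\log\Pi_k\ge\frac1{w_J}\sum_{i=k}^nw_i\log\frac{Q_{i-1}}\phi\ge\frac1{w_J}\int_\phi^y\log\frac v\phi\,dv\ge\frac{(y/\phi-1)^2}{3h}.
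\]
The last step uses $\log v\ge\frac23(v-1)$ on $[1,2]$. By \eref{key}, the range $y\le2\phi$ contributes at most $\phi(1+\frac12\sqrt{3\pi h})$.

If $2\phi<1$, taking $y=2\phi$ gives $\Pi_J\le e^{-1/(3h)}\le3h$. For $k<J$ we have $\Pi_k\le\Pi_J\,\phi\,Q_{J-1}/(Q_{k-1}Q_k)$. Telescoping as in \eref{upper}, the range $y>2\phi$ contributes at most
\[
\sum_{k\le J}w_k\Pi_k\le\Pi_J(w_J+\phi)\le3h(1+h)\phi\le\tfrac{10}9\sqrt h\,\phi .
\]
Since $\frac12\sqrt{3\pi}+\frac{10}9<3$, the upper bound in \eref{rate} follows.

\subsection{Necessity of the condition in Result \ref{r1}}\label{app:onlyif}
Suppose that $N=\infty$ and $S\sim\Phi$, but that $z_n=Q_n/w_n$ is at most some $M\ge1$ infinitely often. We show that $\Phi$ then has corners which $S$ cannot follow.

We have $z_{n+1}=z_nw_n/w_{n+1}-1$. If $z_n\le M$ and $w_n/w_{n+1}\le1+1/(2M)$, then $z_{n+1}\le z_n-1/2$, and this cannot continue for ever. So there is a sequence of $n$ along which $z_n\le M$ and $w_{n+1}/w_n\to\theta<1$. All limits below are along this sequence.

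Put $\delta=1/(4M+4)$ and $t(r)=\lfloor t_n+r/w_n\rfloor$. By \eref{Delta}, $\Delta_n$ and $\Delta_{n+1}$ are at least $4\delta/w_n$. For $|r|\le3\delta$, both $\Phi(t(r))/Q_n$ and $S(t(r))/Q_n$ therefore tend to $\max(e^{-r},e^{-\theta r})$. As $S$ is convex, its slopes converge too. For $0<r<\delta$,
\begin{equation}\label{slopes}
\frac{f(t(-r)+1)}{w_nQ_n}\to e^{r},\qquad\frac{f(t(r)+1)}{w_nQ_n}\to\theta e^{-\theta r}.
\end{equation}

Fix $R>M+1$ and let $I$ be the first index with $Q_I\le Rw_n$. Then $1\le I\le n-1$ for large $n$. In \eref{f} write $f(t+1)=f_1(t)+f_2(t)$, according as $D_t<I$ or $D_t\ge I$. From a state $j\ge I$ the chain moves with probability at most $Rw_n$, so
\[
f_2(t+s)\ge(1-Rw_n)^sf_2(t).
\]

The function $f_1$ is nonincreasing, and $\sum_{s\ge t}f_1(s)=\sum_{k\le I}w_k\PP(T_k>t)$. Take $t=t(-2\delta)$. For large $n$ we have $n(t)=n$, $\phi=\Phi(t)\le2Q_n\le2Mw_n$ and $t-t_I\ge\delta/w_n$. By \eref{key}, the terms $k<I$ sum to at most $\phi^2/Q_{I-1}$. The term $k=I$ is at most
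\[
w_I(1-w_I)^{t-t_{I-1}}\frac\phi{Q_I}=w_I(1-w_I)^{t-t_I}\frac{\phi}{Q_{I-1}}\le\frac{\phi}{Q_{I-1}(t-t_I)} .
\]
Since $Q_{I-1}>Rw_n$, the total is at most $CQ_n/R$, with $C$ depending only on $M$. By monotonicity, $f_1(t(-r))\le Cw_nQ_n/(\delta R)$ for $0<r<\delta$ and large $n$.

Now \eref{slopes} gives $\theta e^{-\theta r}\ge e^{-2Rr}(e^r-C/(\delta R))$. Letting $r\to0$ and then $R\to\infty$ yields $\theta\ge1$, a contradiction.

\subsection{Exclusion of the inverse-square law}\label{app:rigid}
Let $N=\infty$ and $f\in\RV(-2)$, so that $L(t)=tS(t)\sim t^2f(t)$ is slowly varying. Suppose that $L(b)\to c<\infty$ along some sequence of integers $b\to\infty$. We derive a contradiction, using \eref{main} throughout.

\subsubsection*{The case $c=0$}
Suppose that, for infinitely many $b$, no $t_n$ lies in $[b,99b]$. For these $b$, $\Phi(b)\Phi(99b)=\Phi(50b)^2$, so $S(b)S(99b)/S(50b)^2\le4e$. But this ratio tends to $2500/99>4e$.

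Hence some $t_n$ lies in $[b,99b]$ for all large $b$, and $w_{n+1}\le Q_n\le\Phi(b)=o(1/b)$. Then $\Phi(99b)/\Phi(990b)\to1$, so $\limsup S(99b)/S(990b)\le2\sqrt e$. But this ratio tends to $10$.

\subsubsection*{The case $c>0$}
Constants $C$ below do not depend on $b$. Let $k$ be the last index with $t_k\le b$. For every $n$,
\begin{equation}\label{area}
\int_{t_{n-1}}^{t_n}\Phi(x)\,dx=\frac{w_n}{\ell(w_n)}\ge\frac{w_1}{\ell(w_1)}>0 .
\end{equation}
With \eref{Delta} and Karamata's integration theorem, this gives
\begin{equation}\label{summ}
\sum_{n\le k}m_n\le b+\sum_{n\le k}t_{n-1}\le b+C\int_0^bx\Phi(x)\,dx\le Cb .
\end{equation}

Choose an integer $R>3c\sqrt e$. Then $b\Phi(Rb)\le1/3$ for large $b$. By \eref{area}, the number of $t_n$ in $[b,Rb]$ is at most $1+CRb\Phi(b)$, which is bounded. So there is a fixed $r$ such that $bQ_j\le1/3$ for all $j\ge k+r$. Also $\sum_{j<k}1/(bQ_j)=m_k/b\le1$, so at most three indices $j<k$ have $bQ_j\le3$. Thus at most $r+3$ of the numbers $bQ_j$ lie in $[1,2]$.

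Divide $[1,2]$ into $r+4$ equal intervals. Along a subsequence, the interior of a fixed one contains no $bQ_j$. Let $\Omega$ be the annulus of complex $s$ whose modulus lies in the open middle third of that interval. On $\Omega$ we have $|bQ_j+s|\ge(1+bQ_j)/C$ for all $j$. So the functions $p_j(s)=bQ_j/(bQ_j+s)$ satisfy
\[
|p_j|\le C,\qquad|p_j-1|\le\frac C{bQ_j},\qquad\text{and}\qquad|p_j|\le\tfrac12\ \text{ if }j\ge k+r .
\]
Put $P_n=p_0\cdots p_{n-1}$. For $n\le k$ we get $|P_n-1|\le e^{Cm_n/b}-1\le C'm_n/b$, and for $n>k$ we get $|P_n|\le C'2^{k-n}$. By \eref{summ}, the functions
\[
H_b(s)=\sum_{n\ge1}P_n(s)-k
\]
are holomorphic on $\Omega$ and bounded uniformly in $b$.

For real $s>0$, \eref{mgf} gives $P_n(s)=\EE(1+s/b)^{-T_n}$. By \eref{S} and \eref{Kar},
\[
H_b'(s)=-\frac1b\sum_t(t+1)S(t)(1+s/b)^{-t-2}\longrightarrow-\frac cs .
\]
The $H_b'$ are locally uniformly bounded, so by Vitali's theorem they converge to $-c/s$ locally uniformly on $\Omega$. The integral of $H_b'$ around a circle in $\Omega$ centred at the origin is $0$, while that of $-c/s$ is $-2\pi\mathrm{i}c\ne0$. This contradiction proves \eref{rigid}.

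\subsection{Construction of the priorities}\label{app:exist}
Let $g\in\RV(-\beta)$ be positive, continuous and summable, with $t^2g(t)\to\infty$. Put $G(t)=\int_t^\infty g$. By Karamata's integration theorem, $g/G\in\RV(-1)$ and $tg(t)/G(t)$ is bounded. In particular $tG(t)\to\infty$. Choose a positive nonincreasing function $\eta\sim g/G$. Then $\eta/G\sim(tg/G)/(tG)\to0$.

Take $s_1$ so large that $G(s_1)\le1/2$ and $\eta<G$ on $[s_1,\infty)$. Define $s_{n+1}>s_n$ by
\[
G(s_{n+1})=G(s_n)-\eta(s_n).
\]
Then $s_n\to\infty$, because $\eta$ is bounded below on bounded intervals. Set $Q_n=G(s_n)$ for $n\ge1$. The priorities $w_1=1-Q_1$ and $w_{n+1}=\eta(s_n)$ are positive and nonincreasing, they sum to $1$, and $Q_{n+1}/Q_n\to1$. Moreover,
\[
\int_{s_n}^{s_{n+1}}g=\eta(s_n)\sim\frac{g(s_n)}{G(s_n)}=o\bigl(s_ng(s_n)\bigr).
\]
The uniform convergence theorem gives first $s_{n+1}\sim s_n$, and then $s_{n+1}-s_n\sim1/Q_n$. Summing, $m_{n+1}\sim s_n$. Hence $Q_nw_{n+1}\sim g(s_n)\sim g(m_{n+1})$, which is \eref{crit}.

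\end{document}
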